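\documentclass[11pt, onecolumn, technote]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}

\begin{document}

\title{Mutual Information and Prediction Error:\\ A Proof by Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information can seldom be computed exactly, so lower bounds that
need only two conditional moments are valuable. Bowsher and Voliotis showed
that $I(X;Z)\geq\log(\nu^{-1/2})$ when $\E[Z|X]$ is normally distributed,
where $\nu$ is the generalised variance of the prediction error divided by
that of $Z$. Here we prove their theorem, including its sharpness and the
bound on capacity, by one linear substitution in the definition of mutual
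information. The substitution is found by completing an orthogonal matrix,
and $\nu^{-1/2}$ is its Jacobian. The Gaussian entropy formulae,
convolutions and Schur complements of earlier proofs are not needed. Neither
are the original assumptions that the channel has a density and that its
conditional mean is smooth and invertible.
\end{abstract}

\section{Introduction}

Mutual information measures how much the response $Z$ of a noisy mechanism
reveals about its input $X$. It depends on the whole joint distribution,
whereas a model or an experiment often supplies only the mean and variance
of the response to each input. The central result of Bowsher and Voliotis
\cite[Theorem 5]{BV} turns these two moments into a sharp lower bound on
mutual information and capacity, provided the input is chosen to make the
conditional mean Gaussian.

The proof in \cite{BV} rests on a multivariate version of a correlation
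bound of Mitra and Stark \cite{MS}. Shorter proofs are available, because
the theorem is an instance of the principle that Gaussian noise is the worst
uncorrelated noise for a Gaussian signal. Kramer \cite{Kramer} reviews the
two standard arguments, which fit a Gaussian model to the reverse channel or
to the forward channel. In all three proofs, the bound emerges from a
calculation in the fitted Gaussian model.

Here we remove that calculation. After standardisation, the output is one
block of a rotation of the pair (signal, prediction error). The other block
has the same second moments as the signal. Substituting it for the signal in
the definition of mutual information produces the logarithm of a Jacobian,
which is the bound, plus a Kullback--Leibler divergence. The whole argument
consists of Lemma~\ref{lem:sub} and the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:bounds} closes with a comparison to the earlier proofs and
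an account of what is borrowed from them.

\section{Setup and Notation}

Let $X$ and $Z$ be random vectors, where $Z$ has dimension $d_Z$ and finite
covariance matrix $\V[Z]$. Put
\begin{equation}
m(X)=\E[Z|X],\qquad e=Z-m(X),\qquad
R=\E[ee^{\mathrm T}]=\E\{\V[Z|X]\},\qquad
\nu(Z|X)=\frac{\det R}{\det\V[Z]}.
\end{equation}
As in \cite{BV}, we assume that $R$ is non-singular. Then so is
$\V[Z]=\V[m(X)]+R$. The capacity $C_{Z|X}$ is the supremum of $I(X;Z)$ over
a set $\mathcal F$ of allowed input distributions.

A random vector is \emph{standardised} if it has mean zero and identity
covariance matrix. Orthogonal matrices preserve this property. We write
$\phi$ for the standard normal density, so that $\log\phi(u)$ is a constant
minus $|u|^2/2$.

The mutual information $I(X;Z)\in[0,\infty]$ is the Kullback--Leibler
divergence of the joint law from the product of the marginals. We use two
basic facts \cite{PW}. First, the divergence between two probability laws is
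non-negative, and is zero when they coincide. Second, the data processing
inequality states that $I(X';Z)\leq I(X;Z)$ whenever $X'$ and $Z$ are
conditionally independent given $X$, for example when $X'$ is a function
of $X$. In particular, invertible affine maps of either argument leave
mutual information unchanged.

\section{Lower bounds on mutual information and capacity}
\label{sec:bounds}

We first record what happens when a Gaussian input is replaced by a vector
of the same mean square length.

\begin{lem}\label{lem:sub}
Let $U$ be a standard normal vector and $Z$ any random vector. Let
$W=BU+c(Z)$, with $B$ an invertible matrix and $c$ measurable, and suppose
that $\E|W|^2=\E|U|^2$. Then
\[
I(U;Z)\geq\log|\det B|,
\]
with equality if $W$ is standard normal and independent of $Z$.
\end{lem}

\begin{proof}
Given $Z$, the vectors $U$ and $W$ are related by an invertible affine map.
If neither has a conditional density, then $I(U;Z)=\infty$ and there is
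nothing to prove. Otherwise both do, and
$f_{U|Z}(U|Z)=|\det B|\,f_{W|Z}(W|Z)$. Since $\E|W|^2=\E|U|^2$, the
expectations $\E\log\phi(W)$ and $\E\log\phi(U)$ are finite and equal. Hence
\begin{equation}\label{eq:sub}
I(U;Z)=\E\log\frac{f_{U|Z}(U|Z)}{\phi(U)}
=\log|\det B|+\E\log\frac{f_{W|Z}(W|Z)}{\phi(W)}.
\end{equation}
The last term is the divergence of the law of $(W,Z)$ from the product of
the standard normal law and the law of $Z$.
\end{proof}

\begin{rem}
The scalar case shows how to choose $W$. Suppose that the standardised
output is $Z=U\cos\theta+\breve e\sin\theta$, with $0<\theta<\pi/2$, where
$U$ and $\breve e$ are the standardised conditional mean and prediction
error. Then $\nu(Z|X)=\sin^2\theta$. The perpendicular direction in the
$(U,\breve e)$ plane is
\[
W=U\sin\theta-\breve e\cos\theta=\frac{U-Z\cos\theta}{\sin\theta}.
\]
The first expression shows that $W$ has unit variance, and the second that
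$B=\nu(Z|X)^{-1/2}$.
\end{rem}

The same choice works in every dimension, and we do not need a formula
for it.

\begin{theorem}\label{thm:main}
Suppose that $Z$ has finite variance, that $R$ is non-singular, and that
$m(X)$ is normally distributed, possibly with singular covariance matrix.
Then
\begin{equation}\label{eq:main}
I(X;Z)\geq\log\left\{\nu(Z|X)^{-1/2}\right\}.
\end{equation}
Equality holds if $e$ is normal and independent of $X$, and so in particular
if $(X,Z)$ is multivariate normal. If the distribution of $X$ belongs to
$\mathcal F$, then also
\begin{equation}\label{eq:cap}
C_{Z|X}\geq\log\left\{\nu(Z|X)^{-1/2}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
An invertible affine map of $Z$ changes neither the hypotheses nor the two
sides of Eq.~\ref{eq:main}. We may therefore take $Z$ to be standardised, so
that $\nu=\nu(Z|X)=\det R$. If $m(X)$ is constant, then $\nu=1$ and the
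claims are trivial. Otherwise write $m(X)=LU$, where $L$ is a matrix and $U$
lists the standardised, non-degenerate principal components of $m(X)$. Thus
$U$ is standard normal and a function of $X$.

Put $\breve e=R^{-1/2}e$. Because $\E[e|X]=0$, the vector $(U,\breve e)$ is
standardised. Its image $Z=LU+R^{1/2}\breve e$ is standardised too, so the
matrix $[\,L\;\;R^{1/2}\,]$ has orthonormal rows. Add rows above them to
form an orthogonal matrix $Q$, and consider the linear maps
\begin{equation}\label{eq:maps}
(u,z)\;\longmapsto\;\bigl(u,\;R^{-1/2}(z-Lu)\bigr)
\;\overset{Q}{\longmapsto}\;(Bu+Az,\;z).
\end{equation}
The final block is $z$ by the choice of $Q$, and the other block defines $B$
and $A$. The first map and the composite are block triangular, with
determinants $\nu^{-1/2}$ and $\det B$ respectively. Since $|\det Q|=1$, we
have $|\det B|=\nu^{-1/2}$.

Now let $W=BU+AZ$. The vector $(W,Z)=Q(U,\breve e)$ is standardised, so
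$\E|W|^2=\E|U|^2$. Data processing and Lemma~\ref{lem:sub} give
\begin{equation}\label{eq:chain}
I(X;Z)\geq I(U;Z)\geq\log(\nu^{-1/2}).
\end{equation}
This is Eq.~\ref{eq:main}, and Eq.~\ref{eq:cap} follows because capacity is
a supremum over $\mathcal F$.

Finally, let $e$ be normal and independent of $X$. Then $X$ and $Z=LU+e$ are
conditionally independent given $U$, so the first inequality in
Eq.~\ref{eq:chain} is an equality. Moreover $(U,\breve e)$ is standard
normal, hence so is its orthogonal image $(W,Z)$. By Lemma~\ref{lem:sub},
the second inequality is an equality as well.
\end{proof}

Theorem~\ref{thm:main} contains Theorem 5 of \cite{BV}. That theorem has the
same conclusions, with equality asserted for multivariate normal $(X,Z)$. It
assumes in addition that $Z$ has a conditional density given $X$ and that
$m$ is one-to-one and continuously differentiable. The comparison with
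average mean square error in \cite[Eq.~3]{BV} follows just as it does there.

\begin{cor}
Under the conditions of Theorem~\ref{thm:main}, and in the original
coordinates for $Z$,
\[
I(X;Z)\geq\log\left\{\nu(Z|X)^{-1/2}\right\}
\geq\frac{d_Z}{2}\log
\frac{(\det\V[Z])^{1/d_Z}}{d_Z^{-1}\operatorname{tr}R}.
\]
\end{cor}

\begin{proof}
The arithmetic--geometric mean inequality for the eigenvalues of $R$ gives
$(\det R)^{1/d_Z}\leq d_Z^{-1}\operatorname{tr}R$.
\end{proof}

It remains to compare the argument with the three earlier routes to
Eq.~\ref{eq:main}. Write $M=m(X)$, $S=\V[M]$ and $T=\V[Z]$.

\emph{The original proof} \cite[Lemma 3 and Theorem 5]{BV} introduces the
jointly normal law with the same first two moments as $(M,Z)$. It applies
Jensen's inequality, transfers expectations from one law to the other,
evaluates three Gaussian entropies and factorises a partitioned determinant.
The resulting Schur complement, which involves $S^{-1}$, is then identified
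with $R$.

\emph{The reverse-model proof} is attributed to Pinsker in
\cite[Sections I-C and II-G]{Kramer}; see also \cite{Medard,HH}. It forms
the best linear predictor of $M$ from $Z$, computes the error covariance
$S-ST^{-1}S$, and evaluates two Gaussian entropies. It must then convert a
determinant for the regression of $M$ on $Z$ into one for the regression of
$Z$ on $M$. This is done in \cite{Kramer} by the Woodbury and Sylvester
identities, although in the present setting the factorisation
$S-ST^{-1}S=ST^{-1}R$ would suffice. A singular $S$ requires a further
reduction.

\emph{The forward-model proof} \cite[Proposition 1 and Lemma 2]{Kramer} is
the shortest earlier one that we know; related arguments appear in
\cite{DC,PW}. It starts from the auxiliary-channel inequality
$I(X;Z)\geq\E\log\{q(Z|X)/q(Z)\}$, where $q(z|x)$ is the $N(m(x),R)$ density
and $q(z)=\E\,q(z|X)$. It finds $q(z)$ by convolving two multivariate normal
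laws, reads the determinants from the normalising constants, and cancels two
expected quadratic forms by a trace calculation.

The proof of Theorem~\ref{thm:main} computes no reverse regression, Gaussian
entropy, convolution or normalising constant. The only determinants it
evaluates are those of orthogonal and block triangular matrices, and a
singular $S$ is handled along with the rest. This is the sense in which it
is simpler. Against the last two proofs the saving is in calculation and
prerequisites, not in length: they too take only a few lines once their
formulae are granted.

The closest of the three is the reverse-model proof. Lemma~\ref{lem:sub} is
a rescaled form of its maximum entropy step, and our $W$ turns out to be a
standardised version of its residual. We claim no new inequality. The step
that we have not seen elsewhere is Eq.~\ref{eq:maps}, which yields $W$ and
its Jacobian directly from the forward prediction error. Standardising and
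then rotating is a familiar device in independent component analysis
\cite{Comon,Cardoso}, and Rioul \cite{Rioul} combines a rotation with a
change of variables to prove the entropy power inequality.

\section{Regression on the response variable}

Bowsher and Voliotis also bound mutual information using the error in
predicting the input from the response \cite[Lemma 8]{BV}. Their proof of
that bound is already short. We note only that it is another case of the
same substitution, one in which no rotation is required.

\begin{cor}
Let $\tilde X$ be a measurable function of $X$ with a normal density, and
suppose that $\nu(\tilde X|Z)>0$. Then
\[
I(X;Z)\geq\log\left\{\nu(\tilde X|Z)^{-1/2}\right\}.
\]
\end{cor}

\begin{proof}
Standardise $\tilde X$ to obtain $U$, and let $K=\E\{\V[U|Z]\}$, so that
$\det K=\nu(\tilde X|Z)$. The vector $W=K^{-1/2}(U-\E[U|Z])$ is
standardised. Apply Lemma~\ref{lem:sub} with $B=K^{-1/2}$, and use
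$I(X;Z)\geq I(U;Z)$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BV}
C.~G. Bowsher and M.~Voliotis, ``Mutual information and conditional mean
prediction error,'' arXiv:1407.7165, 2014.

\bibitem{MS}
P.~P. Mitra and J.~B. Stark, ``Nonlinear limits to the information capacity
of optical fibre communications,'' \emph{Nature}, vol.~411,
pp.~1027--1030, 2001.

\bibitem{Kramer}
G.~Kramer, ``Information rates for channels with fading, side information
and adaptive codewords,'' arXiv:2302.02903, 2023.

\bibitem{PW}
Y.~Polyanskiy and Y.~Wu, \emph{Information Theory: From Coding to Learning}.
Cambridge University Press, 2025.

\bibitem{Medard}
M.~M\'edard, ``The effect upon channel capacity in wireless communications
of perfect and imperfect knowledge of the channel,'' \emph{IEEE Trans.
Inf. Theory}, vol.~46, pp.~933--946, 2000.

\bibitem{HH}
B.~Hassibi and B.~M. Hochwald, ``How much training is needed in
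multiple-antenna wireless links?'' \emph{IEEE Trans. Inf. Theory}, vol.~49,
pp.~951--963, 2003.

\bibitem{DC}
S.~N. Diggavi and T.~M. Cover, ``The worst additive noise under a covariance
constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, pp.~3072--3081, 2001.

\bibitem{Comon}
P.~Comon, ``Independent component analysis, a new concept?'' \emph{Signal
Processing}, vol.~36, pp.~287--314, 1994.

\bibitem{Cardoso}
J.-F. Cardoso, ``Dependence, correlation and Gaussianity in independent
component analysis,'' \emph{J. Mach. Learn. Res.}, vol.~4,
pp.~1177--1203, 2003.

\bibitem{Rioul}
O.~Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE
Trans. Inf. Theory}, vol.~63, pp.~3595--3599, 2017.

\end{thebibliography}

\end{document}
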